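# Two Phase Transitions in the Number of Experiments for Sparse Additive Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive ordinary differential equation (SA-ODE) models describe a network of $p$ genes through unknown univariate regulation functions. For $\beta$-smooth functions, existing theory gives squared error $N^{-2\beta/(2\beta+3)}$ from $N$ measurements. We determine how the error depends on the division of the measurements into $R$ experiments with $n$ equally spaced time points each. We assume $\beta\ge2$, bounded in-degree, effects bounded away from zero, sub-Gaussian errors, unknown random initial values with conditional densities bounded below, and regulators that can be in motion simultaneously. We also require $C\log(np)\le R\le n^{\alpha}$, with $\alpha$ below an explicit constant. Our estimator recovers the network with probability tending to one. At levels where a regulator has a nondegenerate peak or trough while the other regulators move, its squared error is at most of order $(nR^{3/2})^{-2\beta/(2\beta+3)}$, $R^{-2\beta}$ and $(nR)^{-\beta/(\beta+1)}$ in three successive ranges of $R$. All three ranges are covered when $\beta\ge5/2$, and each rate improves on $N^{-2\beta/(2\beta+3)}$. For Gaussian errors and bounded out-degree, matching lower bounds on the integrated risk hold near every system whose regulator turns only nondegenerately, whatever the initial values.

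KEY WORDS: Abel transform; Dynamic systems; Experimental design; Minimax rate; Nonparametric additive models; Variable selection.

## 1. INTRODUCTION

A gene regulatory network (GRN) is studied by disturbing a population of cells and recording expression levels as they respond. Ordinary differential equations (ODEs) suit such data because they relate the change in each gene to the current levels of its regulators. Lu et al. (2011) used sparse linear ODEs for this purpose. Wu et al. (2014) and Henderson and Michailidis (2014) allowed nonlinear effects through the SA-ODE model

$$X_k'(t)=F_k(X(t))=\mu_k+\sum_{j\in S_k}f_{kj}(X_j(t)),\qquad k=1,\dots,p,\quad t\in[0,T],\tag{1.1}$$

where the regulator sets $S_k$ are small and unknown. We consider $R$ solutions $X^1,\dots,X^R$ of (1.1), started from unknown initial values and measured as

$$Y_k^r(t_i)=X_k^r(t_i)+\varepsilon_k^r(t_i),\qquad t_i=iT/n,\quad i=1,\dots,n.\tag{1.2}$$

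The total number of measurement occasions is $N=nR$.

Theorem 3 of Wu et al. (2014) concerns $R=1$. It states that an adaptive group LASSO selects $S_k$ consistently and has squared error $O_p(N^{-2\varrho/(2\varrho+1)})$. The components must have smoothness $\varrho$, and the trajectories must have $\nu+1$ derivatives with $\nu\ge3\varrho$. Components of smoothness $\beta$ generally produce trajectories of smoothness only $\beta+1$. The theorem must then be used with $\varrho\le\beta/3$. At best it gives the rate $N^{-2\beta/(2\beta+3)}$, for $\log p=o(N^{2\beta/(2\beta+3)})$.

Later work has addressed both selection and estimation. Chen, Shojaie, and Witten (2017) matched integrals instead of derivatives and proved selection consistency under eigenvalue and irrepresentability conditions. Their method accepts several experiments, but their theory treats one. Dai and Li (2022) added interactions. Their analysis assumes that the derivative of every candidate function is bounded by its $L_2$ norm, which fails on a Hölder ball. Zhang, Nanshan, and Cao (2022) estimated trajectories and components jointly. Paul, Peng, and Burman (2016) obtained the rate $N^{-2\beta/(2\beta+3)}$ for a scalar equation with monotone solutions. For general vector fields in $d$ dimensions, Schötz (2026) and Schötz and Siebel (2024) established the rate $N^{-2\beta/(2\beta+2+d)}$ under the best sampling schemes they consider. Henneuse (2025) studied random initial values, and Yi, Balakrishnan, and Mena (2026) studied the allocation of noiseless measurements between trajectories and time points.

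These results suggest that $N^{-2\beta/(2\beta+3)}$, the rate for estimating a derivative, is the limit for a univariate component. We show that in model (1.1) it is not, and we find the exact dependence on $R$. At levels where the regulator can turn, the rate is

$$\varphi_{n,R}=\begin{cases}(nR^{3/2})^{-2\beta/(2\beta+3)},&R\le n^{2/(4\beta+3)},\\[2pt] R^{-2\beta},&n^{2/(4\beta+3)}\le R\le n^{1/(2\beta+1)},\\[2pt] (nR)^{-\beta/(\beta+1)},&R\ge n^{1/(2\beta+1)}.\end{cases}\tag{1.3}$$

The upper bound requires $\beta\ge2$, random initial values, nondegeneracy conditions on the regulators, and $R$ between $C\log(np)$ and a power of $n$. The lower bound requires Gaussian errors, bounded out-degree and nondegenerate turning points. Section 3 gives the precise conditions. We make no positive claim for a single trajectory, from which the network need not be identifiable (Remark 2).

The three ranges have different causes. A regulator moves slowly near a peak or trough, so its target accumulates the effect of nearby levels for a long time. With few experiments, the best evidence about a level comes from the trajectory that turns closest to it. That trajectory turns at distance about $1/R$ and crosses the level at speed about $R^{-1/2}$. With more experiments, the turning values sample an Abel transform of $f_{kj}$ on a grid of mesh $1/R$. The mesh then limits the accuracy, and additional time points do not improve the rate. Beyond the second threshold, noise becomes the limiting factor again.

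Several tools are borrowed. Abel integrals at turning points are classical in mechanics (Landau and Lifshitz 1976, sec. 12), and $N^{-\beta/(\beta+1)}$ is the rate for Abel inversion in white noise (Donoho 1995). Our pilot estimate uses integral matching (Dattner and Klaassen 2015; Chen, Shojaie, and Witten 2017). Its correction follows the minimax linear method of Donoho (1994), in the augmented form of Hirshberg and Wager (2021). To our knowledge, the phase diagram (1.3) and its matching bounds are new.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. VARIABLE SELECTION AND MINIMAX LINEAR CORRECTION

The procedure has five steps and treats one target gene $k$ at a time. It uses the constants $\beta,q,L,c_f,b,\kappa$ of Section 3, which we regard as known. For convenience, $n$ is even.

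Let $I=[-1,1]$ and $I_s=[-1-s,1+s]$. Let $\|f\|_\beta$ be the largest of the supremum norms on $\mathbb R$ of $f,\dots,f^{(\lceil\beta\rceil-1)}$ and the Hölder constant of the last of these, with exponent $\beta+1-\lceil\beta\rceil$. For an index set $S$, let $\mathcal H_S(L)$ consist of the additive functions

$$g(x)=g_0+\sum_{l\in S}g_l(x_l),\qquad |g_0|\le L,\quad\|g_l\|_\beta\le L,\quad\int_Ig_l=0 .$$

Put $M=(q+1)L$ and $\rho=\min\{1/5,\kappa/(10M)\}$, and

$$\delta=n^{-(\beta+1)/(2\beta+3)}\log n,\qquad \eta=\delta^{(2\beta-2)/(2\beta+3)}\log n .$$

### 2.1 Step I. Variable Selection

Let $n_1=\lfloor n^{4/5}\rfloor$. Let $\hat x_l^r$ be the mean of the first $n_1$ measurements of gene $l$ in experiment $r$. Let $\hat v_l^r$ be the mean of the next $n_1$ measurements, minus $\hat x_l^r$, divided by $n_1T/n$.

Put $\Delta=bc_f^2/(2L+1)^2$. For each $S$ with $|S|\le q$, consider the members of $\mathcal H_S(L)$ whose components all have $L_2(I)$ norm at least $c_f$. Choose among them a minimal $\Delta/8$-net for the supremum norm on $[-2,2]^p$. Minimize

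$$\frac1R\sum_{r=1}^R\min\{1,|\hat v_k^r-g(\hat x^r)|\}\tag{2.1}$$

over the union of these nets, and let $\hat S_k$ be the index set of a minimizer. The remaining steps use $S=\hat S_k$.

### 2.2 Step II. Nonparametric Smoothing

For $l\in S\cup\{k\}$, compute a local polynomial estimate $\tilde X_l^r$ from the odd-numbered time points. Use degree $\lceil\beta\rceil$, the triangular kernel and bandwidth $n^{-1/(2\beta+3)}$. The even-numbered points are left unsmoothed: set $\bar Y_l^r(t)=Y_l^r(t_{2i})$ for $2(i-1)T/n<t\le t_{2i}$.

### 2.3 Step III. Pilot Estimate

Let $\tilde F$, with components $\tilde f_l$, minimize

$$\sum_{r=1}^R\min_{a\in\mathbb R}\int_0^T\Big\{\tilde X_k^r(t)-a-\int_0^tg(\tilde X^r(s))\,ds\Big\}^2dt\tag{2.2}$$

over $g\in\mathcal H_S(L)$.

### 2.4 Step IV. Minimax Linear Weights

Fix $j\in S$ and $y\in I$, and let

$$\mathcal G=\{g\in\mathcal H_S(2L):|g_l'|\le\eta\text{ on }I_{3\rho}\text{ for all }l\in S\}.$$

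Consider weights $\omega=(\omega_1,\dots,\omega_R)$ in the Sobolev space $H_0^1(0,T)^R$ such that $\omega_r(t)=0$ whenever $\tilde X_S^r(t)\notin I_{2\rho}^S$. Write $\|\omega\|^2=\sum_r\|\omega_r'\|_2^2$ and

$$\operatorname{Bias}(\omega)=\sup_{g\in\mathcal G}\Big|g_j(y)-\sum_r\int_0^T\omega_r(t)g(\tilde X^r(t))\,dt\Big|.$$

Choose the unique minimizer of the strictly convex criterion

$$\operatorname{Bias}(\omega)^2+\|\omega\|^2/n.\tag{2.3}$$

### 2.5 Step V. Correction

The estimate $\hat f_{kj}(y)$ is the projection onto $[-L,L]$ of

$$\tilde f_j(y)-\sum_r\int_0^T\Big[\omega_r'\bar Y_k^r+\omega_r\Big\{\tilde F(\tilde X^r)+\sum_{l\in S}\tilde f_l'(\tilde X_l^r)(\bar Y_l^r-\tilde X_l^r)\Big\}\Big]dt.\tag{2.4}$$

For $j\notin\hat S_k$, set $\hat f_{kj}=0$.

*Remark 1.* The inner sum in (2.4) removes the first-order effect of using estimated trajectories. The procedure is not told where the turning points are, or whether any exist. The criterion (2.3) makes use of them automatically.

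## 3. THEORETICAL RESULTS

Write $\dot F_j=\sum_{l\in S_j}f_{jl}'F_l$, so that $X_j''=\dot F_j(X)$. Constants $c,C,C_0,n_0$ depend only on $T$ and the fixed quantities in the hypotheses. They do not depend on $n$, $R$, $p$ or $y$.

*Assumption A.*

- (A1) For all $k$, $|S_k|\le q$ and $F_k\in\mathcal H_{S_k}(L)$, where $\beta\ge2$ and $L\ge1$.
- (A2) $\|f_{kj}\|_{L_2(I)}\ge c_f>0$ for all $k$ and $j\in S_k$.
- (A3) The initial values $X^r(0)$ are iid in $[-2,2]^p$. Each coordinate has, given the others, a density at least $b>0$ on $[-2,2]$.
- (A4) The error vectors $\varepsilon^r(t_i)$ are independent of each other and of the initial values. Their coordinates are centered and sub-Gaussian with parameter $\sigma$.

*Assumption B* (for a target $k$ and a constant $\kappa>0$).

- (B1) For each $l\in S_k$ and $u\in I$, there is $z\in I^p$ with $z_l=u$ and $|F_{l'}(z)|\ge\kappa$ for all $l'\in S_k$.
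- (B2) For given $j\in S_k$ and $y\in I$, there is $z\in I^p$ with $z_j=y$, $F_j(z)=0$, $|\dot F_j(z)|\ge\kappa$, and $|F_l(z)|\ge\kappa$ for $l\in S_k\setminus\{j\}$. We then call $y$ a *turning level* of $j$.

*Assumption C* (for $j\in S_k$ and an interval $I_0\subset I$ of positive length).

- (C1) All errors are independent $N(0,\sigma^2)$ and independent of the initial values. Each gene regulates at most $q$ genes.
- (C2) $|F_j(x)|+|\dot F_j(x)|\ge\kappa$ whenever $x_j\in I_0$.

Conditions (A1), (A2) and (A4) are analogues of conditions in Wu et al. (2014). Condition (A3) describes randomly perturbed experiments and permits dependence between genes. Condition (B1) says that each level of each regulator occurs in some state in which all regulators move. Condition (B2) asks for just one state in which gene $j$ has a strict peak or trough at $y$ while the other regulators move. No eigenvalue or irrepresentability condition is imposed. Assumption C is used only for lower bounds.

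**Theorem 1.** Under Assumption A, for $n\ge n_0$,

$$\mathrm P(\hat S_k=S_k\text{ for all }k)\ge1-Cp^{q+1}e^{-cR}.$$

**Theorem 2.** Let Assumption A and (B1) hold, and fix

$$0<\alpha<\alpha_\beta=\frac{4\beta^2-2\beta-7}{(2\beta+3)^2}.$$

Suppose that $n\ge n_0$ and $C_0\log(np)\le R\le n^\alpha$. Then the whole network is recovered with probability at least $1-n^{-2}$, and for $j\in S_k$:

- (i) $\mathrm E\{\hat f_{kj}(y)-f_{kj}(y)\}^2\le CN^{-2\beta/(2\beta+3)}$ for every $y\in I$;
- (ii) $\mathrm E\{\hat f_{kj}(y)-f_{kj}(y)\}^2\le C\varphi_{n,R}$ for every turning level $y$ of $j$.

For the lower bound, fix a system and $\epsilon\in(0,1]$. Let $\mathcal U_\epsilon$ contain the systems obtained by adding to $f_{kj}$ a function $g$ supported in $I_0$, with $\int g=0$ and $\|g\|_\beta\le\epsilon$. The local minimax risk is

$$\mathcal M=\inf_{\hat f}\sup_{\mathcal U_\epsilon}\mathrm E\int_{I_0}(\hat f-f_{kj})^2 .$$

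**Theorem 3.** Let the fixed system satisfy (A1) and Assumption C. The initial values may be arbitrary, provided their law does not depend on the system, and they may be revealed to the statistician. For all sufficiently large $N$:

- (i) $\mathcal M\ge c\varphi_{n,R}$ in design (1.2), for every $n$ and $R$;
- (ii) $\mathcal M\ge cN^{-\beta/(\beta+1)}$ for every prespecified allocation of $N$ measurements to experiments and times in $[0,T]$;
- (iii) if $|F_j(x)|\ge\kappa$ whenever $x_j\in I_0$, then $\mathcal M\ge cN^{-2\beta/(2\beta+3)}$ for every such allocation.

**Corollary 1.** Let the conditions of Theorems 2 and 3 hold, with $j\ne k$ and $\epsilon$ sufficiently small. If every point of $I_0$ is a turning level of $j$, then $\mathcal M\asymp\varphi_{n,R}$. If instead $|F_j(x)|\ge\kappa$ whenever $x_j\in I_0$, then $\mathcal M\asymp N^{-2\beta/(2\beta+3)}$.

**Corollary 2.** Let Assumption A and (B1) hold, with $\beta\ge5/2$, $N$ large, and $\log p\le cN$ for a small $c$. Spend half of $N$ measurements on experiments with $n_0$ time points, and use these in Step I. Spend the other half on $R\asymp N^{1/(2\beta+2)}$ experiments, and use these in Steps II–V. Then the network is recovered with probability tending to one, and the mean squared error at every turning level is at most $CN^{-\beta/(\beta+1)}$.

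*Remark 2.* One trajectory cannot suffice in general. Suppose that $X_1'=X_1$ and $X_2'=X_2$, with equal initial values. The equations $X_3'=X_1$ and $X_3'=X_2$ then produce the same data. The assumptions of Wu et al. (2014) do not exclude this example, so their selection statement needs an additional identifiability condition. Chen, Shojaie, and Witten (2017) discuss the issue as concurvity. Here identifiability comes from (A3).

*Remark 3.* Theorem 2(i) attains the best rate available from Theorem 3 of Wu et al. (2014), without their condition $\nu\ge3\varrho$. Part (ii) is strictly faster, since $\varphi_{n,R}=o(N^{-2\beta/(2\beta+3)})$ as $R\to\infty$. Both bounds can be integrated over $y$ and summed over $j$. Corollary 2 improves the rate and the admissible dimension together.

*Remark 4.* Theorem 3 holds near each qualifying system and allows feedback from the target to its regulators. In the setting of Corollary 1, no prespecified initial values give a better rate than random ones. Theorem 3(i) also shows that design (1.2) needs $R\ge cN^{1/(2\beta+2)}$ experiments to reach the rate $N^{-\beta/(\beta+1)}$.

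## 4. EXAMPLE: A THREE-GENE FEEDBACK LOOP

Suppose that the network contains the module

$$X_1'=\sin X_2,\qquad X_2'=2+\sin X_3,\qquad X_3'=3+\sin X_1+\sin X_3 .$$

Take $k=3$, $j=1$, $I_0=I$ and $\kappa=1/2$. Choosing $z_2=1$ verifies (B1). Since $\dot F_1=(2+\sin x_3)\cos x_2$, choosing $z_2=0$ verifies (B2) at every $y\in I$. Condition (C2) holds because $|F_1|+|\dot F_1|\ge1$.

Let the remaining assumptions of Corollary 1 hold with $\beta=3$, so that $\alpha_\beta=23/81$. The local minimax risk for $f_{31}$ is then of order $(nR^{3/2})^{-2/3}$ up to $R=n^{2/15}$. It is of order $R^{-6}$ up to $R=n^{1/7}$, and of order $N^{-3/4}$ from there up to $R=n^\alpha$. If the first equation is changed to $X_1'=2+\sin X_2$, gene 1 never turns, and the risk is of order $N^{-2/3}$ throughout.

## 5. CONCLUDING REMARKS

The accuracy of an SA-ODE fit depends on the number of experiments as well as on the number of measurements. When a regulator can turn, additional experiments improve the rate until $R$ is of order $N^{1/(2\beta+2)}$.

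Our upper bounds do not cover $R$ below $C_0\log n$ or above $n^\alpha$. In particular, the third range of (1.3) is not reached when $\beta$ is close to 2. The restriction comes from the error in the estimated trajectories, and we do not know its sharp form. We have also not studied adaptation to unknown smoothness, growing $q$, or numerical implementation. The results concern the procedure of Section 2 and make no claim for the adaptive group LASSO.

## APPENDIX: PROOFS

We use the following consequences of (A1), all with constants free of $p$.

- The field $F$ is bounded by $M$ and is $M$-Lipschitz in the maximum norm.
- Each $\dot F_l$ is bounded by $M^2$ and is $C$-Lipschitz.
- The derivatives of $X_l$ satisfy the Hölder bounds of order $\beta+1$.
- By Gronwall's inequality, $\partial X(t)/\partial X(0)$ is within $e^{Mt}-1$ of the identity in the maximum row sum norm.

By (A3), any set $D$ of initial coordinates has, given the others, a density at least $b^{|D|}$ on $[-2,2]^D$.

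Fix $k$ and write $S=S_k$. For an additive function $g$, let

$$e_r^s(g)=\sup\Big|\int_0^T\omega(t)g(X^r(t))\,dt\Big|.$$

The supremum is over $\omega\in H_0^1(0,T)$ with $\|\omega'\|_2\le1$ that vanish whenever $X_S^r(t)\notin I_s^S$. Put $G_l(u)=\int_{-1}^ug_l$.

**Lemma A.1.** Under (A1), (A3) and (B1), there is an event $\mathcal E_1$, determined by the initial values and of probability at least $1-CNe^{-cR}$, on which the following holds. Let $s\in\{\rho,3\rho\}$, $g\in\mathcal H_S(2L)$ and $1/N\le\zeta\le1$, and suppose that $R^{-1}\sum_re_r^s(g)^2\le\zeta^2$. Then

$$|g_0|\le C\zeta^{\frac{2\beta+2}{2\beta+3}},\qquad\sup_{I_s}|G_l^{(i)}|\le C\zeta^{\frac{2\beta+2-2i}{2\beta+3}},\qquad l\in S,\quad i=0,1,2 .$$

*Proof.* Take $z$ as in (B1), and let $B=\prod_{l\in S}B_l$ with $B_l=[z_l-s,z_l+s]$. Let $D$ contain $S$ and the regulators of its members. Put $\tau=\min(T,\rho/M)$ and $\mathcal A=\{x:|x_l-z_l|\le4\rho,\ l\in D\}$. A trajectory started in $\mathcal A$ stays within $5\rho$ of $z$ in the coordinates $D$ until time $\tau$. During this time $|X_l'|\ge\kappa/2$ for $l\in S$.

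For an initial value $x\in\mathcal A$, let $Q_x(g)$ be the supremum of $|\int\omega g(X)\,dt|^2$ over $\omega\in H_0^1(0,\tau)$ with $\|\omega'\|_2\le1$ that vanish whenever $X_S(t)\notin B$. Put $Q_x=0$ for $x\notin\mathcal A$. Then $Q_x$ is a nonnegative quadratic form, and $Q_{X^r(0)}(g)\le e_r^s(g)^2$.

Let $w_l$ be translates of a fixed smooth function, supported inside $B_l$ and with integral one. On $B$, write $g=a_0+\sum_l\Gamma_l'(u_l)$ with $\int w_l\Gamma_l'=0$ and $\int_{B_l}\Gamma_l=0$. Define $\|g\|_B^2=a_0^2+\sum_l\|\Gamma_l\|_{L_2(B_l)}^2$. We claim that

$$Q_x(g)\le C\|g\|_B^2,\qquad \mathrm E\,Q_{X(0)}(g)\ge c\|g\|_B^2.\tag{A.1}$$

For the first inequality, the coordinates of $X_S$ are monotone, so the times spent in $B$ form an interval. On it,

$$\int\omega\,\Gamma_l'(X_l)\,dt=-\int\Gamma_l(X_l)(\omega/X_l')'\,dt .$$

The Cauchy–Schwarz inequality and the change of variable $u=X_l(t)$ bound this by $C\|\Gamma_l\|_{L_2(B_l)}$.

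For the second inequality, fix the initial coordinates outside $S$, with those in $D\setminus S$ within $4\rho$ of $z$. For $t\le\tau$, the map $x_S\mapsto X_S(t)$ has derivative within $1/2$ of the identity and moves points by at most $\rho$. It is therefore a diffeomorphism of $\mathbb R^S$. Its Jacobian determinant $J$ is positive, and $J$ and $\partial_tJ$ are bounded.

Take $l\in S$, $\psi\in H_0^1(B_l)$, and a fixed smooth $\phi$ supported in $(0,\tau)$ with integral one. Set

$$\Psi(u)=\psi(u_l)\prod_{l'\ne l}w_{l'}(u_{l'}),\qquad\omega_x(t)=\phi(t)\Psi(X_S(t))J(t,x).$$

Then $\omega_x=0$ unless $x\in\mathcal A$. For $x\in\mathcal A$, the function $\omega_x$ vanishes whenever $X_S(t)\notin B$, and $\|\omega_x'\|_2\le C\|\psi'\|_2$. Changing variables for each $t$ gives

$$\iint\omega_x(t)g(X(t))\,dx_S\,dt=\int_B\Psi g=a_0\int\psi-\int\psi'\Gamma_l .$$

Averaging over the other initial coordinates and using (A3), we obtain

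$$\Big|a_0\int\psi-\int\psi'\Gamma_l\Big|\le C\|\psi'\|_2\{\mathrm E\,Q_{X(0)}(g)\}^{1/2}.$$

The choice $\psi=w_l$ bounds $a_0$. The choice $\psi'=\Gamma_l$ then bounds $\Gamma_l$. This proves (A.1).

We now use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Consider independent nonnegative definite $d\times d$ matrices with norms at most $K$, whose expected sum has least eigenvalue $\mu$. Their sum has least eigenvalue at least $\mu/2$, except with probability $de^{-\mu/(8K)}$.

Apply this to $Q_{X^r(0)}$ on the space of additive functions on $B$ whose components are step functions on a fixed grid of mesh at most $1/N$. The dimension is at most $CN$. With probability at least $1-CNe^{-cR}$, every $g$ in this space satisfies $\|g\|_B^2\le CR^{-1}\sum_rQ_{X^r(0)}(g)$. Every member of $\mathcal H_S(2L)$ is uniformly within $C/N$ of the space. The hypothesis of the lemma therefore gives $\|g\|_B\le C\zeta$.

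Let $\mathcal E_1$ be the intersection of these events over both values of $s$, all $l\in S$, and states $z$ whose coordinates $z_l$ form a grid of $I$ of mesh at most $\rho$ containing $\pm1$. A bounded number of boxes is enough. On each $B_l$, the function $G_l$ is within $C\zeta$ of an affine function in $L_2$. Consecutive intervals overlap in length at least $\rho$. Hence a single affine function $\lambda_l$ satisfies $\|G_l-\lambda_l\|_{L_2(I_s)}\le C\zeta$.

Taylor expansion on intervals of length $\ell\le1$, together with the equivalence of norms on polynomials, gives

$$\sup_{I_s}|(G_l-\lambda_l)^{(i)}|\le C(\ell^{\beta+1-i}+\zeta\ell^{-i-1/2}).$$

Take $\ell=\zeta^{2/(2\beta+3)}$. Since $G_l(\pm1)=0$, the case $i=0$ also bounds the coefficients of $\lambda_l$, which can then be dropped. Finally, $g_0=a_0+\sum_l\int w_l'G_l$ for any one of the boxes. □

**Lemma A.2.** Let (A1), (A3) and (B2) hold, with $\dot F_j(z)>0$. There are constants $t_*\le T$ and $\rho_1\le\rho/4$, and a set $\mathcal A'$ of initial values, with the following properties. Write $\xi=\min_{[0,t_*]}X_j$.

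- (a) If $X(0)\in\mathcal A'$, then on $[0,t_*]$ we have $X_S\in I_\rho^S$, $\kappa/2\le X_j''\le M^2$, and $|X_l'|\ge\kappa/2$ for $l\in S\setminus\{j\}$.
- (b) If $X(0)\in\mathcal A'$, then $|\xi-y|\le\rho_1$, and both $X_j(0)$ and $X_j(t_*)$ are at least $y+2\rho_1$.
- (c) $\mathrm P\{X(0)\in\mathcal A',\ \xi\in H\}\ge c|H|$ for every interval $H\subset[y-\rho_1,y+\rho_1]$.

*Proof.* Let $D$ contain $S$ and the coordinates on which $\dot F_j$ and the $F_l$, $l\in S$, depend. Its size is bounded. The conditions in (a) hold while $X_D$ stays in a fixed small neighborhood of $z_D$.

Run the flow backward from $z$ for a small time $s$, reaching $x^0$. Then $-M^2s\le F_j(x^0)\le-\kappa s/2$ and $x_j^0=y+O(s^2)$. Put $\lambda=\kappa/(4M)$ and $t_*=8M^2s/\kappa$. Consider initial values with $|x_l-x_l^0|\le\lambda s$ for $l\in D$. For small $s$ they satisfy (a), and

$$-2M^2s\le X_j'(0)\le-\kappa s/4,\qquad X_j'(t_*)\ge2M^2s .$$

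Thus the minimum is attained in $(0,t_*)$. Both $X_j(0)-\xi$ and $X_j(t_*)-\xi$ lie between $c's^2$ and $Cs^2$, with constants free of $s$.

Hold the other coordinates fixed and let $x_j$ run through $[x_j^0-\lambda s,x_j^0+\lambda s]$. For small $s$, the value $\xi$ covers $[y-\lambda s/2,y+\lambda s/2]$. It is a Lipschitz function of $x_j$, so the preimage of any subinterval $H$ has measure at least $c|H|$.

Fix such an $s$ and put $\rho_1=\min(\lambda s/2,\,c's^2/3,\,\rho/4)$. Let $\mathcal A'$ consist of the initial values above for which $|\xi-y|\le\rho_1$. Then (b) holds, and (c) follows from (A3). □

**Lemma A.3.** Under the conditions of Theorem 2(ii), there is a function $Z$ of the initial values with $\mathrm EZ^2\le C\varphi_{n,R}$ and the following property. On $\mathcal E_1$, every $g\in\mathcal H_S(2L)$ with $\sum_re_r^\rho(g)^2\le3/n$ satisfies $|g_j(y)|\le Z$.

*Proof.* After reflecting the $j$th coordinate if necessary, we may assume that $\dot F_j(z)>0$. Call an experiment *turning* if it starts in $\mathcal A'$, and denote its turning value by $\xi_r$. Write $e_r=e_r^\rho(g)$ and $\gamma=N^{-(\beta+1)/(2\beta+3)}$.

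Lemma A.1 bounds $|g_0|$ and $\sup_{I_\rho}|G_l|$ by $C\gamma$. In a turning experiment, the terms with $l\ne j$ can be integrated by parts, by Lemma A.2(a). Hence, for $\omega\in H_0^1(0,t_*)$,

$$\Big|\int\omega\,g_j(X_j^r)\,dt\Big|\le e_r\|\omega'\|_2+C\gamma\|\omega'\|_1.\tag{A.2}$$

Let $m=\lceil\beta\rceil$. Let $K$ be smooth and supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,m$. Put $K_h=h^{-1}K(\cdot/h)$. Then $\int K_h(u-y)g_j(u)\,du=g_j(y)+O(h^\beta)$.

*Case 1: $R\le n^{2/(4\beta+3)}$.* Put $h=(nR^{3/2})^{-1/(2\beta+3)}$, so that $h\le1/R$. Let $d$ be the smallest value of $y-\xi_r$ among turning experiments with $y-\xi_r\ge1/R$. By Lemma A.2(c), no such experiment exists with probability at most $e^{-cR}\le n^{-2}$. In that event, take $Z=2L$. Also $\mathrm P(u<d\le\rho_1)\le e^{-c(Ru-1)}$ for $u\ge1/R$.

In the experiment attaining $d$, use $\omega=X_j'K_h(X_j-y)$ after the minimum and $\omega=0$ before it. The integral in (A.2) then equals $\int K_h(u-y)g_j(u)\,du$. On the support of $\omega$ we have $X_j-\xi_r\in[d/2,3d/2]$, so $X_j'\asymp d^{1/2}$. The support has length at most $Chd^{-1/2}$, and $|\omega'|\le Cd/h^2$. Therefore

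$$|g_j(y)|\le C\{h^\beta+n^{-1/2}d^{3/4}h^{-3/2}+\gamma d^{1/2}/h\}\le Ch^\beta(Rd)^{3/4},$$

where we used $\gamma R^{-1/2}\le h^{\beta+1}$. Take the last expression as $Z$. The tail bound on $d$ and the inequality $n^{-2}\le\varphi_{n,R}$ give $\mathrm EZ^2\le C\varphi_{n,R}$.

*Case 2: $R>n^{2/(4\beta+3)}$.* Put $h=\max\{1/R,N^{-1/(2\beta+2)}\}$, so that $h^{2\beta}=\varphi_{n,R}$. Let $\chi$ be a smooth cutoff supported in $(y-\rho_1,y+\rho_1)$ and equal to one within $\rho_1/2$ of $y$. Define $\bar g=\chi g_j$ and its Abel transform

$$\Lambda(u)=\int_u^\infty\bar g(v)(v-u)^{-1/2}\,dv .$$

In a turning experiment with minimum at time $t^\circ$, write $X_j-\xi_r=(t-t^\circ)^2a_1(t)$ and $X_j'=(t-t^\circ)a_2(t)$. Taylor's formula with integral remainder shows that $a_1$ and $a_2$ are Lipschitz and bounded away from zero. Hence

$$\omega=\chi(X_j)\,|X_j'|\,(X_j-\xi_r)^{-1/2}=\chi(X_j)\,a_2a_1^{-1/2}$$

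is $C$-Lipschitz. It vanishes at $0$ and $t_*$ by Lemma A.2(b). Changing variables on the two monotone pieces gives $\int\omega g_j(X_j)\,dt=2\Lambda(\xi_r)$. By (A.2),

$$|\Lambda(\xi_r)|\le C(e_r+\gamma).\tag{A.3}$$

We next extend this bound between the turning values. Let $\nabla_\ell$ denote the forward difference with step $\ell$. The function $\Lambda$ is the convolution of $\bar g$ with $(-v)_+^{-1/2}$. The first difference of this kernel has $L_1$ norm $4\sqrt\ell$, and $\|\nabla_\ell^m\bar g\|_\infty\le C\ell^\beta$. Thus $\|\nabla_\ell^{m+1}\Lambda\|_\infty\le C\ell^{\beta+1/2}$.

By Whitney's theorem (DeVore and Lorentz 1993, chap. 6), a continuous function on an interval can be approximated by a polynomial of degree at most $m$, with uniform error bounded by a constant times its largest difference of order $m+1$. On an interval of length $\ell$, the error for $\Lambda$ is therefore at most $C\ell^{\beta+1/2}$.

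For $|u-y|\le\rho_1$ and $\ell\le\rho_1$, take the interval of length $\ell$ that starts at $u$ and extends toward $y$ (to the right if $u=y$). Divide it into $2m+1$ equal parts. Call $\ell$ *good* if every part contains at least $c_1R\ell$ turning values. For small $c_1$, Lemma A.2(c) and the binomial Chernoff bound show that $\ell$ fails to be good with probability at most $Ce^{-cR\ell}$.

Let $\ell(u)$ be the smallest good value among $h,2h,4h,\dots$, and put $\ell(u)=\rho_1$ if there is none. Since $Rh\ge1$,

$$\mathrm E\,\ell(u)^{2\beta+1}\le Ch^{2\beta+1}.\tag{A.4}$$

For a good $\ell$, every part contains a turning value with $e_r^2\le3/(c_1N\ell)$. Choose one in each of the $m+1$ odd-numbered parts. These points are separated by at least $\ell/(2m+1)$. Lagrange interpolation of the approximating polynomial, together with (A.3), gives

$$|\Lambda(u)|\le C\{\ell(u)^{\beta+1/2}+(N\ell(u))^{-1/2}+\gamma\}\le C\ell(u)^{\beta+1/2}.\tag{A.5}$$

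The last step uses $\ell(u)\ge N^{-1/(2\beta+2)}$ and $\gamma\le N^{-(2\beta+1)/(4\beta+4)}$. If no value is good, the final bound in (A.5) holds because $\Lambda$ is bounded.

It remains to invert the transform. Define

$$W(u)=\pi^{-1}\int_{-\infty}^uK'(v)(u-v)^{-1/2}\,dv .$$

This function vanishes for $u<-1/2$. Since $\int K'=0$, it satisfies $|W(u)|\le C(1+|u|)^{-3/2}$. The beta integral gives $\int_{-\infty}^vW(u)(v-u)^{-1/2}du=K(v)$. By Fubini's theorem,

$$\int K_h(v-y)\bar g(v)\,dv=h^{-3/2}\int_{y-h/2}^{y+\rho_1}W\Big(\frac{u-y}h\Big)\Lambda(u)\,du .$$

We may therefore take

$$Z=Ch^\beta+Ch^{-3/2}\int_{y-h/2}^{y+\rho_1}\Big|W\Big(\frac{u-y}h\Big)\Big|\,\ell(u)^{\beta+1/2}\,du .$$

Minkowski's inequality and (A.4) give $(\mathrm EZ^2)^{1/2}\le Ch^\beta$. □

*Proof of Theorem 1.* Write $x=X(0)$. Let $g$ be a candidate whose index set differs from $S_k$. Some coordinate $l$ appears in exactly one of $g$ and $F_k$, with component $f$, say. Since $\int_If=0$, for every real $a$ we have

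$$\int_I\min(1,|f-a|)\ge c_f^2/(2L+1)^2 .$$

Indeed, the integrand equals one if $|a|>L+1$. Otherwise it is at least $(f-a)^2/(2L+1)^2$. Conditioning on the other coordinates gives $\mathrm E\min\{1,|F_k(x)-g(x)|\}\ge\Delta$. On the other hand, some candidate with index set $S_k$ makes this expectation at most $\Delta/8$.

Both $\mathrm E|\hat x_l-x_l|$ and $\mathrm E|\hat v_k-F_k(x)|$ are at most $Cn^{-1/5}$. For $n\ge n_0$, the expectation of (2.1) is therefore at least $7\Delta/8$ for every wrong candidate, and at most $\Delta/4$ for some correct one. There are at most $Cp^q$ candidates. Apply Hoeffding's inequality with deviation $\Delta/4$, and take a union bound over candidates and targets. □

*Proof of Theorem 2.* The selection statement follows from Theorem 1 when $C_0$ is large. The estimate is bounded and $n^{-2}\le\varphi_{n,R}$, so events of probability $O(n^{-2})$ can be ignored. In particular, it suffices to analyze Steps II–V with $S=S_k$.

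The local polynomial weights give bias $O(n^{-(\beta+1)/(2\beta+3)})$ and sub-Gaussian noise of the same scale (Tsybakov 2009, sec. 1.6). A union bound over a polynomially fine time grid shows that the event

$$\mathcal E_2=\Big\{\max_{r,\ l\in S\cup\{k\}}\|\tilde X_l^r-X_l^r\|_\infty\le\delta\Big\}$$

has probability at least $1-n^{-2}$. We work on $\mathcal E_1\cap\mathcal E_2$. For large $n$ we have $\delta<\rho$. Moreover,

$$\eta\delta\le N^{-1/2}\ \text{ and }\ R\eta^2\delta^2=o(1/n),\tag{A.6}$$

because $\eta\delta$ equals $n^{-(1+\alpha_\beta)/2}$ up to logarithms, while $N\le n^{1+\alpha}$.

Put $g^*=F_k-\tilde F\in\mathcal H_S(2L)$. The true function makes (2.2) at most $CR\delta^2$, and hence so does $\tilde F$. Replacing $\tilde X$ by $X$ gives

$$\sum_r\min_a\int_0^T\Big\{\int_0^tg^*(X^r)\,ds-a\Big\}^2dt\le CR\delta^2 .$$

Integration by parts shows that the left side is at least $\sum_re_r^{3\rho}(g^*)^2$. Lemma A.1 with $\zeta=C\delta$ and $i=2$ now gives $g^*\in\mathcal G$ for large $n$.

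Wherever $\omega_r\neq0$, both $X_S^r$ and $\tilde X_S^r$ lie in $I_{3\rho}^S$. At such times,

$$F_k(X^r)-\tilde F(\tilde X^r)-\sum_l\tilde f_l'(\tilde X_l^r)(X_l^r-\tilde X_l^r)=g^*(X^r)+O(\delta^2)=g^*(\tilde X^r)+O(\eta\delta).$$

Also $-\int\omega_r'X_k^r=\int\omega_rF_k(X^r)$, and $\bar Y_l^r=X_l^r+\bar\varepsilon_l^r+O(1/n)$, where $\bar\varepsilon_l^r$ is the step function of the even-numbered errors. The difference between (2.4) and $f_{kj}(y)$ is therefore the sum of three terms.

1. The term $\sum_r\int\omega_rg^*(\tilde X^r)-g_j^*(y)$ is at most $\operatorname{Bias}(\omega)$ in absolute value.
2. A remainder is bounded by $C(\eta\delta+1/n)R^{1/2}\|\omega\|$, which is at most $Cn^{-1/2}\|\omega\|$ by (A.6) and $R\le n$.
3. The noise term is $-\sum_r\int\{\omega_r'\bar\varepsilon_k^r+\omega_r\sum_l\tilde f_l'(\tilde X_l^r)\bar\varepsilon_l^r\}\,dt$.

Condition on the initial values and the odd-numbered measurements. The weights and the pilot are then fixed, and the noise term is centered. Its variance is at most $C\|\omega\|^2/n$, because $\operatorname{var}\int a\,\bar\varepsilon_l^r\le2T\sigma^2\|a\|_2^2/n$ for any fixed $a\in L_2(0,T)$. Hence the conditional mean squared error is at most $C$ times the minimum of (2.3).

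Define $\tilde e_r$ in the same way as $e_r^{2\rho}$, with $\tilde X^r$ in place of $X^r$. The set $\mathcal G$ is convex, symmetric, and compact for locally uniform convergence. The function

$$g_j(y)-\sum_r\int\omega_rg(\tilde X^r)\,dt+n^{-1/2}\|\omega\|$$

is continuous and affine in $g$, and continuous and convex in $\omega$. Sion's (1958) minimax theorem allows the supremum over $g$ and the infimum over $\omega$ to be exchanged. This gives

$$\inf_\omega\{\operatorname{Bias}(\omega)+n^{-1/2}\|\omega\|\}=\sup\Big\{g_j(y):g\in\mathcal G,\ \sum_r\tilde e_r(g)^2\le1/n\Big\}.\tag{A.7}$$

The minimum of (2.3) is at most the square of (A.7).

Every test function allowed in $e_r^\rho$ is allowed in $\tilde e_r$, so $e_r^\rho(g)\le\tilde e_r(g)+C\eta\delta$ for $g\in\mathcal G$. By (A.6), each $g$ on the right side of (A.7) satisfies $\sum_re_r^\rho(g)^2\le3/n$. Lemma A.1 with $\zeta^2=3/N$ and $i=1$ bounds (A.7) by $CN^{-\beta/(2\beta+3)}$, which proves (i). Lemma A.3 bounds it by $Z$, which proves (ii). □

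*Proof of Theorem 3.* We condition on the initial values throughout.

*The perturbations.* Divide the middle quarter of $I_0$ into $m\asymp1/h$ cells of length $h$, where $h$ is small. Rounding $m$ to an integer affects only constants. Let $\psi_i$ be the rescaling to cell $i$ of a fixed nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\theta\in[-1,1]^m$, add $c_0h^\beta\sum_i\theta_i\psi_i$ to $f_{kj}$. If $c_0$ is small, these systems belong to $\mathcal U_\epsilon$. Denote their trajectories by $X^{r,\theta}$, and define $A_r^\theta(t)\in\mathbb R^m$ by

$$A_{r,i}^\theta(t)=\int_0^t\psi_i(X_j^{r,\theta}(s))\,ds .$$

Give the $\theta_i$ independent prior densities $\cos^2(\pi u/2)$ on $[-1,1]$. Let $\mathcal J$ be the Fisher information matrix averaged over this prior. The van Trees inequality (Gill and Levit 1995) states that, for every estimator and unit vector $v$,

$$\mathrm E\{v^T(\hat\theta-\theta)\}^2\ge(v^T\mathcal Jv+\pi^2)^{-1}.$$

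Let $P_V$ be the projection onto a subspace $V$, which may depend on the initial values. Sum the inequality over an orthonormal basis of $V$ and use convexity. If

$$\dim V\ge m/2,\qquad\operatorname{tr}(P_V\mathcal J)\le Cm,\tag{A.8}$$

then $\mathrm E|\hat\theta-\theta|^2\ge cm$. Projecting an estimate of $f_{kj}$ onto the orthogonal functions $\psi_i$ then gives $\mathcal M\ge ch^{2\beta+1}m\ge ch^{2\beta}$. It suffices to verify (A.8) for suitable $h$ and $V$.

*The unperturbed trajectories.* Fix an experiment, and write $x=X_j^{r,0}$ and $A=A_r^0$. Consider the maximal time intervals on which $x\in I_0$ and $x$ visits the middle half of $I_0$. Their number is bounded, because $|x'|\le M$. Within them, the zeros of $x'$ are separated by a constant, by (C2), Rolle's theorem and the Lipschitz continuity of $x''$.

Cut these intervals at the zeros of $x'$ into monotone branches. Cut each branch again at the time when $x$ is midway between its two end values. This gives a bounded number of *half-branches*, outside which $A$ is locally constant. For a half-branch, let $s_0$ be its outer end and $s_1$ the midway time, and put $d(t)=|x(t)-x(s_0)|$. Then

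$$|x'(t)|^2\ge c\,d(t),\qquad d(t)\ge c(t-s_0)^2.\tag{A.9}$$

The first inequality is immediate if $|x'(t)|>\kappa/2$. Otherwise, follow the branch in the direction in which $|x'|$ decreases. By (C2), it keeps decreasing at rate at least $\kappa/2$. An end of the branch is thus reached after a displacement of at most $2|x'(t)|^2/\kappa$. The second inequality follows by integrating the first.

Consider the path between $t$ and $s_1$. By (A.9), it spends time at most $Ch/\sqrt{d(t)\vee h}$ in any one cell. We use this bound for the boundedly many cells that are crossed only partly or lie within $h$ of $x(s_0)$.

For a completely crossed cell at distance $d_i\ge h$ from $x(s_0)$, the contribution is $\int\psi_i(u)/w(u)\,du$, where $w(u)$ is the speed at level $u$. Since $\int\psi_i=0$ and $|(1/w)'|\le C/w^3$, this is at most $Ch^2d_i^{-3/2}$ in absolute value. Summing squares gives

$$|A(t)-A(s_1)|^2\le\frac{Ch^2}{d(t)\vee h},\qquad\text{and hence}\qquad\sup_t|A(t)|^2\le Ch.\tag{A.10}$$

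*Feedback.* Gronwall's inequality shows that $X^{r,\theta}$ and $X^{r,0}$ differ by at most $Ch^\beta\le h$ in every coordinate. Let $\tau_i$ be the time that $x$ spends within $h$ of cell $i$. Then $\tau_i\le C\sqrt h$ by (A.9), and $\sum_i\tau_i\le CT$. Therefore

$$|A_r^\theta(t)-A_r^0(t)|^2\le Ch^{2\beta-2}\sum_i\tau_i^2\le Ch^{2\beta-3/2}\le Ch^2.\tag{A.11}$$

The derivative $U$ of $X^{r,\theta}$ in the parameter direction $v$ satisfies

$$U(t)=\int_0^tDF^\theta(X^{r,\theta})\,U\,ds+c_0h^\beta\{v^TA_r^\theta(t)\}\,\mathbf e_k ,$$

where $\mathbf e_k$ is the $k$th coordinate vector. Each row and column of $DF^\theta$ has at most $q$ nonzero entries, all bounded, so its spectral norm is bounded. By Gronwall's inequality,

$$|U(t)|^2\le Ch^{2\beta}\Big[\{v^TA_r^\theta(t)\}^2+\int_0^T\{v^TA_r^\theta(s)\}^2ds\Big].$$

A measurement at time $t$ contributes $|U(t)|^2/\sigma^2$ to the information in direction $v$. Summing over a basis of $V$ and over all measurements $(r,t)$, and using (A.11), gives

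$$\operatorname{tr}(P_V\mathcal J)\le Ch^{2\beta}\sum_{(r,t)}\Big\{|P_VA_r^0(t)|^2+\int_0^T|P_VA_r^0(s)|^2ds+h^2\Big\}.\tag{A.12}$$

*Parts (ii) and (iii).* Take $V=\mathbb R^m$. By (A.10), the trace is at most $CNh^{2\beta+1}$. Thus (A.8) holds for $h\asymp N^{-1/(2\beta+2)}$, which proves (ii).

Under the hypothesis of (iii), the speed is at least $\kappa$. A partly crossed cell then contributes $O(h)$ to $A$, and a completely crossed cell contributes $O(h^2)$. Hence $|A(t)|^2\le Ch^2$, and the trace is at most $CNh^{2\beta+2}$. Thus (A.8) holds for $h\asymp N^{-1/(2\beta+3)}$.

*Part (i).* The third range of (1.3) follows from (ii), so assume $R\le n^{1/(2\beta+1)}$. For small constants $c_2$ and $c_3$, take

$$h\asymp\min\{c_2/R,\ (nR^{3/2})^{-1/(2\beta+3)}\},\qquad d_*=c_3/R,$$

with $h$ not exceeding this minimum. Then $h^{2\beta}\asymp\varphi_{n,R}$. Define $V$ by imposing, for every half-branch of every experiment, the constraints

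- $v_i=0$ for each cell within $d_*$ of $x(s_0)$;
- $v^TA_r^0(s_0)=v^TA_r^0(s_1)=0$.

There are at most $CR(d_*/h+1)$ constraints. This number is at most $m/2$ when $c_2$ and $c_3$ are small.

The vector $P_VA_r^0(t)$ vanishes outside the half-branches. It also vanishes within a half-branch whenever $d(t)\le d_*$. At all other times it equals $P_V\{A_r^0(t)-A_r^0(s_1)\}$. By (A.9) and (A.10), on each half-branch

$$|P_VA_r^0(t)|^2\le Ch^2\min\{R,(t-s_0)^{-2}\}.$$

The integral of this bound is $O(h^2R^{1/2})$. Its sum over the $n$ equally spaced times is $O\{h^2(nR^{1/2}+R)\}=O(h^2nR^{1/2})$. Now (A.12) gives

$$\operatorname{tr}(P_V\mathcal J)\le Ch^{2\beta+2}nR^{3/2}\le C/h\le Cm .$$

This verifies (A.8) and completes the proof. □

*Proof of Corollary 1.* Since $j\ne k$, the perturbations leave $F_j$ unchanged. They change $F_k$ by at most $\epsilon$ and $\dot F_j$ by at most $L\epsilon$. For small $\epsilon$, all members of $\mathcal U_\epsilon$ therefore satisfy the hypotheses of Theorem 2 with constants $2L$, $c_f/2$ and $\kappa/2$. Integrate the bounds of Theorem 2 over $I_0$ and compare with Theorem 3. □

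*Proof of Corollary 2.* The first batch contains of order $N$ experiments, so Theorem 1 bounds the probability of a selection error by $Ce^{-cN}$. The dimension $p$ enters the proof of Theorem 2 only through this probability. The second batch has $R\asymp n^{1/(2\beta+1)}$. The constant $\alpha_\beta$ increases with $\beta$, and $\alpha_{5/2}=13/64>1/6$. We can therefore choose $\alpha$ with $1/(2\beta+1)<\alpha<\alpha_\beta$. The proof of Theorem 2(ii) applies and gives the bound $C\varphi_{n,R}\asymp N^{-\beta/(\beta+1)}$. □

## REFERENCES

Chen, S., Shojaie, A., and Witten, D. M. (2017), "Network Reconstruction From High-Dimensional Ordinary Differential Equations," *Journal of the American Statistical Association*, 112, 1697–1707.

Dai, X., and Li, L. (2022), "Kernel Ordinary Differential Equations," *Journal of the American Statistical Association*, 117, 1711–1725.

Dattner, I., and Klaassen, C. A. J. (2015), "Optimal Rate of Direct Estimators in Systems of Ordinary Differential Equations Linear in Functions of the Parameters," *Electronic Journal of Statistics*, 9, 1939–1973.

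DeVore, R. A., and Lorentz, G. G. (1993), *Constructive Approximation*, Berlin: Springer.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

——— (1995), "Nonlinear Solution of Linear Inverse Problems by Wavelet–Vaguelette Decomposition," *Applied and Computational Harmonic Analysis*, 2, 101–126.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Henderson, J., and Michailidis, G. (2014), "Network Reconstruction Using Nonparametric Additive ODE Models," *PLoS ONE*, 9, e94003.

Henneuse, H. (2025), "On Vector Field Reconstruction From Noisy ODE in High Ambient Dimension," arXiv:2503.08355.

Hirshberg, D. A., and Wager, S. (2021), "Augmented Minimax Linear Estimation," *The Annals of Statistics*, 49, 3206–3227.

Landau, L. D., and Lifshitz, E. M. (1976), *Mechanics* (3rd ed.), Oxford: Pergamon.

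Lu, T., Liang, H., Li, H., and Wu, H. (2011), "High Dimensional ODEs Coupled With Mixed-Effects Modeling Techniques for Dynamic Gene Regulatory Network Identification," *Journal of the American Statistical Association*, 106, 1242–1258.

Paul, D., Peng, J., and Burman, P. (2016), "Nonparametric Estimation of Dynamics of Monotone Trajectories," *The Annals of Statistics*, 44, 2401–2432.

Schötz, C. (2026), "Nonparametric Estimation of Ordinary Differential Equations: Snake and Stubble," *Bernoulli*, 32, 1880–1906.

Schötz, C., and Siebel, M. (2024), "Lower Bounds for Nonparametric Estimation of Ordinary Differential Equations," arXiv:2407.14993.

Sion, M. (1958), "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

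Wu, H., Lu, T., Xue, H., and Liang, H. (2014), "Sparse Additive Ordinary Differential Equations for Dynamic Gene Regulatory Network Modeling," *Journal of the American Statistical Association*, 109, 700–716.

Yi, S., Balakrishnan, S., and Mena, G. (2026), "Minimax Estimation of Velocity Fields From Snapshots and Trajectories," arXiv:2612.36014.

Zhang, N., Nanshan, M., and Cao, J. (2022), "A Joint Estimation Approach to Sparse Additive Ordinary Differential Equations," arXiv:2208.08714.
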